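# Norm-based preliminary tests with minimaxity: the critical level and the largest $\ell_p$ balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a norm ball can be sent to zero by a minimax estimator of a multivariate normal mean. In high dimension, an explicit Stein-type estimator still dominates the usual one after a preliminary test based on any symmetric norm, provided that the level exceeds $\eta_*\approx 0.0095$. The constant is sharp: below it, no estimator that respects the $\ell_1$ test is minimax. We also find the largest $\ell_p$ ball, beyond the leading order, for every $0<p\le\infty$, and the critical level when the scale is unknown.

## 1. Introduction

Suppose that $Z\sim N_d(\theta,\sigma^2I_d)$ is observed and that $\theta$ is estimated with risk $R(\delta,\theta)=E\|\delta-\theta\|_2^2/\sigma^2$. The minimax risk is $d$, the constant risk of $Z$. Thus $\delta$ is minimax exactly when $R(\delta,\theta)\le d$ for all $\theta$. Until Section 4 we take $\sigma=1$.

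The positive-part version (Baranchik, 1964) of the estimator of James and Stein (1961),
$$\hat\theta^+_{\rm JS}=\max\left(0,1-c/\|z\|_2^2\right)z,$$
is minimax for $0<c\le 2(d-2)$. It selects the null model on the ball $\|z\|_2^2\le c$, so it contains a test of $\theta=0$. Sclove, Morris and Radhakrishnan (1972) showed that the classical preliminary test estimator, which reports $z$ after rejection, is not minimax and is improved by shrinking after rejection.

Extending Zhou and Hwang (2005), who took $p=2-\alpha$, Maruyama (2014) proved minimaxity of the estimator with components
$$\max\left(0,1-\frac{c}{\|z\|_p^{2-\alpha}|z_i|^\alpha}\right)z_i \tag{1.1}$$
for $p>0$, $\alpha\ge0$ and $0<c\le 2\{d-2-\alpha(d-1)\}\min(1,d^{(2-p-\alpha)/p})$. For $\alpha=0$ it selects the null model on an $\ell_p$ ball. By Hölder's inequality, however, every estimator (1.1) vanishes only inside the old ball $\|z\|_2^2\le2(d-2)$. A pointwise bound on Stein's unbiased risk estimate cannot give much more, since that estimate equals $\|z\|_2^2-d$ in the interior of the zero set. In particular, the method gives cubes of half-width at most $\sqrt2$ and $\ell_1$ balls of radius at most $\sqrt{2d}$. The sizes of the corresponding tests tend to one.

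In this paper we determine which balls are compatible with minimaxity. A *symmetric ball* is a set $A=\{x:\|x\|\le r\}$, where the norm is invariant under permutations and sign changes of the coordinates. Its *size* is the probability of $Z\notin A$ when $\theta=0$. Let $\Phi$ and $\varphi$ be the standard normal distribution and density functions, $\bar\Phi=1-\Phi$, and
$$v=\sqrt{1-\frac2\pi},\qquad z_*=\min_{y\in\mathbb R}\left\{y+\frac1{v\sqrt{\Phi(y)}}\right\},\qquad \eta_*=\bar\Phi(z_*)\approx0.0095. \tag{1.2}$$
We show that, for $\eta>\eta_*$ and large $d$, **every symmetric ball of size at least $\eta$ is sent to zero by an explicit minimax estimator**, and that this is false for $\eta<\eta_*$. Hence a 1% test based on any $\ell_p$ norm with $p\ge1$, any sorted $\ell_1$ norm, or any weighted maximum of such norms can be respected without losing minimaxity.

We also find the supremum $\rho_p$ of the radii of the $\ell_p$ balls on which a minimax estimator can vanish. For example,
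$$\rho_2^2=2d+\{1+o(1)\}\sqrt{6d\log d},\qquad \rho_\infty=\sqrt{2\log d}+1+o(1).$$
The answer changes form at $p=1$ and at $p=2$. All our results require $d$ to exceed a threshold that we do not compute. Beyond that threshold, minimaxity is exact and holds over all $\theta\in\mathbb R^d$.

The power of $\ell_p$ tests in high dimension was studied by Pinelis (2010b) and Kock and Preinerstorfer (2023), and their least favourable directions were found by Pinelis (2010a). Our main tool is a sharp power bound that holds uniformly over all symmetric norms. Yüzbaşı (2026) combines a maximum test with Stein-type shrinkage, but does not claim uniform dominance.

The critical level is derived in Section 2 and the radii in Section 3. Section 4 gives the critical level for unknown $\sigma^2$.

## 2. Minimaxity with a preliminary test: known scale

Write $\xi=Z-\theta$, $s=\|\theta\|_2/\sqrt d$, $P_\theta(A)=\Pr(Z\in A)$ and $z_\eta=\Phi^{-1}(1-\eta)$. Both $\theta$ and $A$ may depend on $d$, and limits may be taken along any sequence $d\to\infty$.

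If a minimax estimator vanishes on $A$, then
$$s^2P_\theta(A)\le1\quad\text{for all }\theta. \tag{2.1}$$
In the other direction, for any $\delta$ the preliminary test estimator $\delta^A(z)=\delta(z)1\{z\notin A\}$ satisfies
$$R(\delta^A,\theta)\le ds^2P_\theta(A)+R(\delta,\theta). \tag{2.2}$$

To close the gap, we need a minimax $\delta$ whose risk is small when $\theta$ has only a few large coordinates. We apply the truncation device of Stein (1981) to the estimator of Zhou and Hwang (2005). Fix a sequence $\alpha=\alpha_d\ge0$ tending to zero, and put
$$k=d-\lceil d/\log d\rceil,\qquad b=k-2-\alpha(k-1),\qquad w_i=\min(|z_i|,|z|_{(k)}),$$
where $|z|_{(k)}$ is the $k$-th smallest of the $|z_i|$. Note that $b/d\to1$. Define $\hat\theta$ by
$$\hat\theta_i=\operatorname{sgn}(z_i)\max\left(0,|z_i|-\frac{b\,w_i^{1-\alpha}}{\sum_jw_j^{2-\alpha}}\right). \tag{2.3}$$
One may take $\alpha=0$. When $\alpha>0$, small coordinates are set to zero individually, as in (1.1).

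**Lemma 2.1.** *For all large $d$, all $\theta$ and all $I\subset\{1,\dots,d\}$ with $|I|<d-k$,*
$$R(\hat\theta,\theta)\le d-\frac{b^2\{1-|I|/(d-k)\}}{d+\sum_{i\notin I}\theta_i^2}.$$

*Proof.* Let $D=\sum_jw_j^{2-\alpha}$ and $g_i=\operatorname{sgn}(z_i)w_i^{1-\alpha}/D$. For almost all values of the other coordinates, $g_i$ is absolutely continuous in $z_i$. Up to constants, $\|g\|_2^2$ is bounded by $|z|_{(k)}^{-2}$ and $|\partial_ig_i|$ by $|z_i|^{-\alpha}|z|_{(k)}^{\alpha-2}$. Both have finite expectation once $k\ge5$ and $\alpha<1/2$, so Stein's identity applies.

We have $\partial_ig_i=0$ when $|z_i|>|z|_{(k)}$, and the $k$-th smallest coordinate enters $d-k+1$ terms of $D$. Hence, almost everywhere,
$$\operatorname{div}g=\frac{1-\alpha}D\sum_{|z_i|\le|z|_{(k)}}w_i^{-\alpha}-(2-\alpha)\|g\|_2^2.$$
As in Zhou and Hwang (2005), the correlation inequality gives
$$\frac1k\sum_{|z_i|\le|z|_{(k)}}w_i^{-\alpha}\ge\frac1d\sum_iw_i^{-\alpha}\ge\frac{\sum_iw_i^{2-2\alpha}}D=D\|g\|_2^2.$$
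So $\operatorname{div}g\ge b\|g\|_2^2$, and the risk of $z-bg$ is at most $d-b^2E\|g\|_2^2$. Taking the positive part of a shrinkage factor that is even in $z_i$ does not increase the risk (Zhou and Hwang, 2005, Theorem 4). The same bound therefore holds for $\hat\theta$.

By the Cauchy–Schwarz and Jensen inequalities, $E\|g\|_2^2\ge E\|w\|_2^{-2}\ge1/E\|w\|_2^2$. More than $d-k-|I|$ indices outside $I$ have $|z_i|\ge|z|_{(k)}$, so
$$\|w\|_2^2\le\sum_{i\notin I}z_i^2+|I|\,|z|_{(k)}^2\le\frac{d-k}{d-k-|I|}\sum_{i\notin I}z_i^2.$$
Taking expectations completes the proof. ∎

With $I=\emptyset$, the lemma shows that the right side of (2.2) for $\delta=\hat\theta$ is less than $d$ whenever
$$s^2(1+s^2)P_\theta(A)<b^2/d^2. \tag{2.4}$$

We next bound $P_\theta(A)$. For $u\ge0$ let
$$N_x(u)=\#\{i:|x_i|>u\},\qquad Q_t(u)=\Pr(|t+\xi_1|>u),\qquad Q=Q_0.$$

**Lemma 2.2.** *Fix $0<\eta<1$. Let $A$ be a symmetric ball of size at least $\eta$, and let $J=\{i:|\theta_i|>\log d\}$.*

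1. *If $\liminf d^{-1/2}\sum_{i\in J}|\theta_i|\ge a$, where $0\le a<\infty$, then $\limsup P_\theta(A)\le\Phi(z_\eta-a/v)$.*
2. *If $\liminf d^{-1}\sum_{i\notin J}\theta_i^2>0$, then $P_\theta(A)\to0$.*

*Proof.* [Part 1] By Part 2 of Lemma A.1 we may assume that $a>0$, that $\theta$ vanishes outside $J$, and that $|J|\le\lceil a\sqrt d/\log d\rceil$. Discarding the other coordinates preserves the hypothesis. Put $L=2\sqrt{\log d}$, so that $|J|L=o(\sqrt d)$, and fix $0<a'<a$. With probability tending to one,
$$\|\xi\|_\infty\le L\qquad\text{and}\qquad\sum_i(|Z_i|-L)_+\ge\sum_{i\in J}(|\theta_i|-2L)\ge a'\sqrt d. \tag{2.5}$$

Since $\int_0^\infty\sqrt Q<\infty$, the empirical process $G_d=d^{-1/2}(N_\xi-dQ)$ converges in law in $L^1(0,\infty)$ to a centred Gaussian element $G$ with the same covariance (del Barrio, Giné and Matrán, 1999, Theorem 2.1). Define
$$\Gamma(x)=d^{-1/2}(N_x-dQ)1_{[0,L]}\in L^1(0,\infty).$$
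By tightness, the truncation at $L$ is negligible. Also $\|\Gamma(Z)-\Gamma(\xi)\|_{L^1}\le|J|L/\sqrt d\to0$. So the laws of $\Gamma(\xi)$ and $\Gamma(Z)$ both converge, in the Prokhorov metric, to the law $\nu$ of $G$.

If $|f|\le1$ and $F(x)=\int_0^xf$, then $F$ is 1-Lipschitz, and
$$\operatorname{Var}\int fG=\tfrac12E\{F(|\xi_1|)-F(|\xi_2|)\}^2\le\operatorname{Var}|\xi_1|=v^2. \tag{2.6}$$
Thus the Cameron–Martin unit ball of $\nu$ lies in the $L^1$ ball of radius $v$. By the Gaussian isoperimetric inequality (Borell, 1975), any two Borel sets $\mathcal B,\mathcal C$ of positive measure satisfy
$$\Phi^{-1}(\nu(\mathcal B))+\Phi^{-1}(\nu(\mathcal C))\le-\operatorname{dist}(\mathcal B,\mathcal C)/v. \tag{2.7}$$

Consider the images under $\Gamma$ of the sets
$$\Big\{x\in A:\sum\nolimits_i(|x_i|-L)_+\ge a'\sqrt d\Big\}\qquad\text{and}\qquad\{y\notin A:\|y\|_\infty\le L\}.$$
These images are at distance at least $a'$. Indeed, suppose that $\|\Gamma(x)-\Gamma(y)\|_{L^1}\le a'$ for such $x$ and $y$. For $u\le L$,
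$$\int_u^\infty(N_x-N_y)\ge a'\sqrt d-\int_0^L|N_x-N_y|\ge0,$$
and $N_y$ vanishes beyond $L$. Part 1 of Lemma A.1 then gives $y\in A$, a contradiction.

By (2.5) and Prokhorov convergence, there are $\epsilon_d\to0$ such that the open $\epsilon_d$-neighbourhoods of the two images have $\nu$-measures at least $P_\theta(A)-o(1)$ and $\eta-o(1)$. Apply (2.7) to these neighbourhoods, let $d\to\infty$, and then let $a'\uparrow a$.

[Part 2] Suppose that $\sum_{i\notin J}\theta_i^2\ge\epsilon d$, and put $t_1=\sqrt{\epsilon/2}$. Then $\int_{t_1}^{\log d}2tN_\theta(t)\,dt\ge\epsilon d/2$. Hence some $t\in[t_1,\log d]$ has
$$m:=N_\theta(t)\ge c_1d/t^3,\qquad c_1=\epsilon t_1/4.$$
By Part 2 of Lemma A.1 we may assume that $m$ coordinates of $\theta$ equal $t$ and the others are zero.

Let $u_0=\frac12\sqrt{\log d}$ and $K=mQ_t(u_0)/\{dQ(u_0)\}$. The function $Q_t(u)$ increases in $t\ge0$ and is at least $\bar\Phi(u-t)\ge\frac12Q(u)e^{tu-t^2/2}$. Therefore
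$$K\ge\frac{c_1}{2t^3}e^{\min(t,u_0)u_0/2}\ge\frac{c_1}2\min\left(\frac{u_0^3}{48},\frac{d^{1/8}}{\log^3d}\right)\to\infty.$$
The density ratio of $|t+\xi_1|$ to $|\xi_1|$ is $e^{-t^2/2}\cosh(tu)$, which increases in $u$. So does $Q_t/Q$, and hence
$$mQ_t(u)\ge KdQ(u)\qquad(u\ge u_0). \tag{2.8}$$

Let $\xi'$ be an independent copy of $\xi$ and $Y=(1+d^{-1/3})\xi'$. The extra factor is for use in Section 4. We claim that, for the norm defining $A$,
$$\Pr(\|Y\|\le\|Z\|)\to1. \tag{2.9}$$
The survival function $\tilde Q$ of $|Y_1|$ satisfies $\sup|\tilde Q-Q|=O(d^{-1/3})$, and $\tilde Q\le2Q$ on $[0,\log d]$ for large $d$. By Lemma A.2, the following hold with probability tending to one:

- $\|Y\|_\infty\le\log d$;
- $N_Y(u)\le\sqrt K\,d\tilde Q(u)$ for all $u$;
- $N_Z(u)\ge mQ_t(u)/2$ whenever $mQ_t(u)\ge\sqrt K/2$.

On this event, if $u\ge u_0$ and $N_Y(u)\ne0$, then (2.8) gives $1\le N_Y(u)\le2mQ_t(u)/\sqrt K$. The third property then applies. So $N_Z\ge N_Y$ on $[u_0,\infty)$ once $K\ge16$.

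Kolmogorov's bound for empirical distribution functions gives $N_Z-N_Y=m(Q_t-Q)+O_P(d^{2/3})$ uniformly. Using $Q_t\ge Q$ and (2.8), we obtain on the same event
$$\inf_{u\le u_0}\int_u^\infty(N_Z-N_Y)\ge\inf_{u\le u_0}\int_u^{u_0+1}(N_Z-N_Y)\ge(K-1)dQ(u_0+1)-O_P(d^{2/3}u_0).$$
This is positive with probability tending to one, because $dQ(u_0+1)=d^{7/8+o(1)}$. Part 1 of Lemma A.1 now yields (2.9).

Finally, the independent events $Z\in A$ and $\xi'\notin A$ together imply $\|Y\|>\|Z\|$. Hence $\eta P_\theta(A)\to0$. ∎

The two parts combine to give
$$\limsup P_\theta(A)\le\Phi(z_\eta-a/v)\qquad\text{whenever }s\to a<\infty. \tag{2.10}$$
Indeed, after passing to a subsequence, either Part 2 applies or $\sum_{i\notin J}\theta_i^2=o(d)$. In the second case $\sum_{i\in J}|\theta_i|\ge(\sum_{i\in J}\theta_i^2)^{1/2}=\{a+o(1)\}\sqrt d$, and Part 1 applies.

**Theorem 2.1.** *Let $0<\eta<1$, and let $\eta_*$ be given by (1.2).*

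1. *If $\eta>\eta_*$, there is $d_0$ such that, for every $d\ge d_0$ and every symmetric ball $A\subset\mathbb R^d$ of size at least $\eta$,*
$$R(\hat\theta^A,\theta)<d\quad\text{for all }\theta\in\mathbb R^d.$$
2. *If $\eta<\eta_*$ and $d$ is large, no minimax estimator vanishes on the $\ell_1$ ball of size $\eta$.*

*Proof.* Substituting $y=z_\eta-a/v$ in (1.2) shows that $a^2\Phi(z_\eta-a/v)<1$ for all $a\ge0$ if $\eta>\eta_*$, and that this quantity exceeds $1$ for some $a>0$ if $\eta<\eta_*$.

[Part 1] We show that the right side of (2.2) is less than $d$. It increases with $A$, so we may assume that the size equals $\eta$. Suppose the claim fails along a sequence $(d,A,\theta)$ with $d\to\infty$ and $s\to a\in[0,\infty]$. By (2.4),
$$\liminf s^2(1+s^2)P_\theta(A)\ge1. \tag{2.11}$$

If $a=\infty$, choose $a_0>0$ with $\Phi(z_\eta-a_0/v)<(1-\eta)/2$. Apply (2.10) to $a_0\theta/s$ and then Part 3 of Lemma A.1. This gives $P_\theta(A)\le2^{-s/a_0}$ for large $d$, contrary to (2.11).

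So $a<\infty$. Then (2.11) and Part 2 of Lemma 2.2 force $\sum_{i\notin J}\theta_i^2=o(d)$. Also $|J|\le s^2d/\log^2d=o(d-k)$. Lemma 2.1 with $I=J$ gives $R(\hat\theta,\theta)=o(d)$. By (2.10), the right side of (2.2) is at most $d\{a^2\Phi(z_\eta-a/v)+o(1)\}$. This is eventually less than $d$, a contradiction.

[Part 2] Take $\theta=(a\sqrt d,0,\dots,0)$ with $a\ge0$. Then $d^{-1/2}(\|Z\|_1-d\sqrt{2/\pi})$ converges in law to $N(a,v^2)$. Hence $P_\theta(A)\to\Phi(z_\eta-a/v)$, and a suitable $a$ violates (2.1). ∎

**Remark 2.1.** The function $F$ minimized in (1.2) is convex, because $\Phi$ is log-concave. One checks that $F'(-0.1)<0<F'(0)<0.07$ and $F(0)=\sqrt2/v>2.346$. Hence $z_*>2.339>z_{0.01}$, and the level 1% is covered by Part 1. Numerically, $z_*\approx2.344$.

**Remark 2.2.** The $\ell_1$ test attains (2.10). Among all symmetric norm tests, it therefore has the smallest limiting worst-case power on the sphere $\|\theta\|_2=a\sqrt d$. The bound $v^2$ in (2.6) is the spread constant of the half-normal law, a quantity used for product-space isoperimetry by Alon, Boppana and Spencer (1998).

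**Remark 2.3.** Symmetry cannot be dropped. For the norm $\max(|x_1|,\epsilon\|x\|_2)$, a ball of any given size $\eta<1$ violates (2.1) at a large $\theta$ with $\theta_1=0$, once $\epsilon$ is small. The case $p<1$ of the next section shows that convexity cannot be dropped either.

## 3. The largest $\ell_p$ ball: known scale

For $p>1$ the optimal radius is attained, to the order stated below, by the positive-part James–Stein estimator with $c=d-2$. We use the following criterion.

**Lemma 3.1.** *Let $d$ exceed a sufficiently large absolute constant. Let $A$ be a symmetric ball with $P_0(A)\ge1/2$ and*
$$P_\theta(A^c)\ge200\,(s^2-1+1/d)\,P_\theta(A)\qquad\text{whenever }s^2\le2. \tag{3.1}$$
*Then $(\hat\theta^+_{\rm JS})^A$, with $c=d-2$, is minimax.*

*Proof.* First let $s^2\le2$, and let $\ell$ be the loss of $\hat\theta^+_{\rm JS}$. If $\|\xi\|_2^2/d$ is close to $1$ and $\xi^\top\theta/d$ is close to $0$, then $\ell/d$ is close to $s^2/(1+s^2)\le2/3$. So $\Pr(\ell>3d/4)$ is exponentially small in $d$, uniformly in $\theta$. Since $\ell\le2\|\xi\|_2^2+4d$, we get $E(\ell-3d/4)_+\le1$ for large $d$. The risk minus $d$ is therefore at most
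$$d(s^2-1)P_\theta(A)-\frac d4P_\theta(A^c)+1=d\Big(s^2-1+\frac1d\Big)P_\theta(A)-\Big(\frac d4-1\Big)P_\theta(A^c)\le0.$$

By (3.1), $P_\theta(A)\le1/200$ when $s^2=2$. If $s^2=2t^2$ with $t\ge1$, Part 3 of Lemma A.1 gives $s^2(1+s^2)P_\theta(A)\le6t^4\,100^{-t}\le0.06$. Now use (2.2) and the standard bound $R(\hat\theta^+_{\rm JS},\theta)\le d-(d-2)^2/\{d(1+s^2)\}$. ∎

Let $\mu_p(t)$ and $v_p^2(t)$ be the mean and variance of $|t+\xi_1|^p$.

**Theorem 3.1.** *Let $\rho_p$ be the supremum of those $r$ for which some minimax estimator vanishes on $\{\|z\|_p\le r\}$. For fixed $p$, as $d\to\infty$,*
$$\rho_p^p=\begin{cases}
d\mu_p(0)-\{1+o(1)\}\,v_p(0)\sqrt{2(1/p-1)\,d\log d},&0<p<1,\\[2pt]
d\sqrt{2/\pi}+\{z_*+o(1)\}\,v\sqrt d,&p=1,\\[2pt]
d\mu_p(0)+d^{p/2}+\{1+o(1)\}\,v_p(0)\sqrt{(p-1)\,d\log d},&1<p<2,\\[2pt]
d\mu_p(1)+\{1+o(1)\}\,v_p(1)\sqrt{d\log d},&2\le p<\infty,
\end{cases}$$
*and $\rho_\infty=\sqrt{2\log d}+1+O(1/\sqrt{\log d})$.*

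*Proof.* The case $p=1$ follows from Theorem 2.1 and the central limit theorem. In the other cases let $A=\{\|z\|_p\le r\}$ and, for finite $p$, $W=\sum_i|Z_i|^p$. The positive constants $c,C$ depend only on $p$.

[Case $1<p<\infty$] Put $t_0=0$ and $M=d\mu_p(0)+d^{p/2}$ if $p<2$. Put $t_0=1$ and $M=d\mu_p(1)$ if $p\ge2$. For fixed $\lambda>0$ let
$$\varepsilon=d^{-\min(p-1,1)/2},\qquad x=\sqrt{2\log(1/\varepsilon)},\qquad r^p=M+\lambda xv_p(t_0)\sqrt d.$$
Note that $\varepsilon\ge d^{-1/2}$ and $\bar\Phi(\{\lambda+o(1)\}x)=\varepsilon^{\lambda^2+o(1)}$.

Suppose that $\lambda>1$, and take $s^2=1+\varepsilon\log\log d$. If $p\ge2$, let $\theta=(s,\dots,s)$, so that $EW=M+O(\sqrt d\log\log d)$. If $p<2$, let $\theta=(s\sqrt d,0,\dots,0)$. Then $|Z_1|^p\le(s\sqrt d+\log d)^p=d^{p/2}+O(\sqrt d\log\log d)$ except with probability $O(1/d)$. In both cases, the Berry–Esseen theorem for the identically distributed terms gives
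$$P_\theta(A^c)\le\varepsilon^{\lambda^2+o(1)}+O(d^{-1/2})=O(\varepsilon).$$
But (2.1) requires $P_\theta(A^c)\ge1-s^{-2}\sim\varepsilon\log\log d$. Hence $\rho_p\le r$ for large $d$.

Suppose that $\lambda<1$. Clearly $P_0(A)\to1$, so it suffices to verify (3.1) along any sequence with $1-1/d\le s^2\le2$. Let $\Delta=EW-M$. By Lemma A.3, $EW\ge(d-1)\mu_p(0)+\|\theta\|_2^p$ if $p<2$, and $EW\ge d\mu_p(s)$ if $p\ge2$. Thus
$$\Delta\ge c\sqrt d\,(s^2-1)_+/\varepsilon-C. \tag{3.2}$$

For $p\ne2$ define
$$e(t)=\begin{cases}\mu_p(t)-\mu_p(0),&p<2,\\ \mu_p(t)-\mu_p(1)-\mu_p'(1)(t^2-1)/2,&p>2.\end{cases}$$
This function is continuous, is asymptotic to $|t|^p$ at infinity, and is positive for $|t|\ne t_0$ by Lemma A.3. The sum $\sum_ie(\theta_i)$ equals $\Delta+d^{p/2}$ if $p<2$, and is at most $\Delta+C$ if $p>2$. Put $\kappa=\max(1,2-2/p)<2$. The Gaussian Poincaré inequality gives $v_p^2(t)\le C(1+|t|^{2p-2})\le C\{1+e(t)^\kappa\}$. So for every index set $I$,
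$$\operatorname{Var}\sum_{i\in I}|Z_i|^p\le C(|I|+\Delta_+^\kappa)+o(d). \tag{3.3}$$

If $\Delta\ge\sqrt d\log d$, Chebyshev's inequality gives $P_\theta(A)\le C(d+\Delta^\kappa)/\Delta^2\to0$, and (3.1) holds.

If $\Delta<\sqrt d\log d$, then $\sum_ie(\theta_i)=o(d)$. So there is a set $I$ with $|I|=o(d)$ outside which $|\theta_i|\to t_0$ uniformly. By (3.3), the sum over $I$ exceeds its mean minus $\sqrt d$ with probability at least $1/2$. The remaining terms have bounded third moments and total variance $\{1+o(1)\}dv_p^2(t_0)$. By independence and the Berry–Esseen theorem,
$$P_\theta(A^c)\ge\tfrac12\{\varepsilon^{\lambda^2+o(1)}-O(d^{-1/2})\}.$$
On the other hand, (3.2) gives $s^2-1+1/d=O(\varepsilon\log d)$. Since $\lambda<1$, (3.1) follows.

For $p=2$, rotate so that $\theta=(s,\dots,s)$. Then $\operatorname{Var}W\le Cd$ and $\Delta=d(s^2-1)$, and the same two arguments apply with $I=\emptyset$.

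[Case $p=\infty$] For fixed $B>0$ define $y>0$ by $d\varphi(y)=B$, and let $r=y+1$. Then $y=\sqrt{2\log d}+O(1/\sqrt{\log d})$.

Take $B=1/3$ and $\theta=(s,\dots,s)$ with $s=1+1/y$. Then
$$P_\theta(A^c)\le2d\bar\Phi(y-1/y)\sim\frac{2e}{3y},\qquad 1-s^{-2}\sim\frac2y.$$
This violates (2.1), so $\rho_\infty\le r$ for large $d$.

Now take $B=400$. For $y\ge3$,
$$\bar\Phi(y-u)\ge\bar\Phi(y)+\varphi(y)(u+u^2/2)\qquad(-1\le u\le2y-2). \tag{3.4}$$
Indeed, the difference of the two sides vanishes at $u=0$, and its derivative is $\varphi(y)(e^{yu-u^2/2}-1-u)$. This is nonnegative on $[0,2y-2]$ and nonpositive on $[-1/2,0]$. On $[-1,-1/2]$ the right side of (3.4) is negative.

If $\|\theta\|_\infty\le2y-1$, apply (3.4) with $u=|\theta_i|-1$ to get
$$\frac{P_\theta(A^c)}{P_\theta(A)}\ge\sum_i\Pr(|Z_i|>r)\ge d\bar\Phi(y)+200(s^2-1).$$
Since $d\bar\Phi(y)\sim400/y$, this gives (3.1). Otherwise $P_\theta(A)\le\Phi(2-y)\to0$, and (3.1) holds again. As $P_0(A)\to1$, Lemma 3.1 gives $\rho_\infty\ge r$.

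[Case $0<p<1$] Let $x=\sqrt{2(1/p-1)\log d}$ and $r^p=d\mu_p(0)-\lambda xv_p(0)\sqrt d$, with $\lambda>0$ fixed.

Suppose that $\lambda<1$, and take $\theta=(d^{1/(2p)},0,\dots,0)$. Then $\Pr(|Z_1|^p\le\sqrt d)\to1/2$. The other terms have exponential moments. By Cramér's theorem (Petrov, 1975, Chapter VIII), the tails of their standardized sum are asymptotic to the normal tails at distances $o(d^{1/6})$. Hence
$$s^2P_\theta(A)\ge d^{(1-\lambda^2)(1/p-1)+o(1)}\to\infty,$$
contrary to (2.1).

Suppose that $\lambda>1$. Put $h(t)=\mu_p(t)-\mu_p(0)$ and $H=\sum_ih(\theta_i)$. Lemma A.3 and the inequality $\big||t+\xi_1|^p-|t|^p\big|\le|\xi_1|^p$ give
$$h(t)\ge c\min(t^2,1),\qquad H\ge h(\|\theta\|_2)\ge\|\theta\|_2^p-2\mu_p(0).$$
The centred variables $X_i=|Z_i|^p-\mu_p(\theta_i)$ satisfy $|X_i|\le|\xi_i|^p+\mu_p(0)$. The function $v_p^2$ is bounded, smooth and even, so $v_p^2(t)\le v_p^2(0)+Ch(t)$. Therefore, for $0\le\beta\le1$,
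$$\log Ee^{-\beta X_i}\le\tfrac12\beta^2\{v_p^2(0)+Ch(\theta_i)\}+C\beta^3.$$
Markov's inequality with $\beta=\lambda x/\{v_p(0)\sqrt d\}$ gives, for large $d$ and all $\theta$,
$$P_\theta(A)\le2d^{-\lambda^2(1/p-1)}e^{-H/\sqrt d}.$$

If $H>d^{2/3}$, this implies (2.4). If $H\le d^{2/3}$, it gives $s^2P_\theta(A)\le Cd^{(1-\lambda^2)(1/p-1)}\to0$, while Lemma 2.1 with $I=\{i:|\theta_i|>1\}$ gives $R(\hat\theta,\theta)=o(d)$. Both bounds are uniform in $\theta$. By (2.2), $\hat\theta^A$ is minimax for large $d$. ∎

**Remark 3.1.** Fix a level in $(0,1)$ and let $d$ be large. By Theorem 3.1, the $\ell_p$ test is always compatible with minimaxity when $1<p\le\infty$, and never when $p<1$. Only at $p=1$ does the level matter. In particular, the positive-part James–Stein estimator stays minimax if it is replaced by zero whenever the Bonferroni test accepts.

## 4. Minimaxity with a preliminary test: unknown scale

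Now let $\sigma^2$ be unknown, and let $S\sim\sigma^2\chi_n^2$ be observed independently of $Z$. Put $\hat\sigma^2=S/(n+2)$. The test accepts when $Z/\hat\sigma\in A$, and both $P_\theta(A)$ and the size now refer to this test. Let $\tilde\theta$ be (2.3) with $b$ replaced by $b\hat\sigma^2$. We assume that $d/n\to\tau\in[0,\infty)$, and set
$$\tilde v=\sqrt{1-\frac{2-\tau}\pi}.$$
The procedure is scale equivariant, so we take $\sigma=1$ in all calculations.

**Lemma 4.1.**

1. *Lemma 2.1 holds for $\tilde\theta$ with $b^2$ replaced by $b^2n/(n+2)$.*
2. *Lemma 2.2 holds with $v$ replaced by $\tilde v$.*

*Proof.* [Part 1] We have $E\hat\sigma^2=E\hat\sigma^4=n/(n+2)$. So the risk of $z-b\hat\sigma^2g$ is
$$d+\frac n{n+2}E\{b^2\|g\|_2^2-2b\operatorname{div}g\}.$$
The rest of the proof is unchanged, with the positive-part comparison made conditionally on $S$.

[Part 2] The variable $\sqrt d(\hat\sigma-1)$ converges in law to $T\sim N(0,\tau/2)$. In the proof of Part 1 of Lemma 2.2, replace $Z$ and $\xi$ by $Z/\hat\sigma$ and $\xi/\hat\sigma$. With probability tending to one we still have $\|\xi/\hat\sigma\|_\infty\le L$ and $\sum_i(|Z_i|/\hat\sigma-L)_+\ge a'\sqrt d$. Moreover,
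$$d^{-1/2}\{N_{\xi/\hat\sigma}(u)-dQ(u)\}=G_d(\hat\sigma u)+\sqrt d\{Q(\hat\sigma u)-Q(u)\}.$$
Dilation is jointly continuous on $(0,\infty)\times L^1$, and $t\mapsto Q(t\,\cdot)$ is differentiable in $L^1$. So the limit in law is the Gaussian element $G(u)+TuQ'(u)$, with $T$ independent of $G$. Since $\int_0^\infty|uQ'(u)|\,du=\sqrt{2/\pi}$, the bound in (2.6) becomes $v^2+\tau/\pi=\tilde v^2$. The rest of that proof applies as written.

For Part 2 of Lemma 2.2, let $(\xi',\hat\sigma')$ be an independent copy of $(\xi,\hat\sigma)$. Then $\hat\sigma\le(1+d^{-1/3})\hat\sigma'$ with probability tending to one. With (2.9), this gives $\Pr(\|\xi'\|/\hat\sigma'\le\|Z\|/\hat\sigma)\to1$. Hence $\eta P_\theta(A)\to0$, as before. ∎

**Theorem 4.1.** *Let $0<\eta<1$, and let $\eta_*(\tau)$ be given by (1.2) with $\tilde v$ in place of $v$.*

1. *If $\eta>\eta_*(\tau)$, there is $d_0$ such that, for every $d\ge d_0$ and every symmetric ball $A$ of size at least $\eta$, the estimator $\tilde\theta\,1\{Z/\hat\sigma\notin A\}$ has risk less than $d$ for all $(\theta,\sigma^2)$.*
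2. *If $\eta<\eta_*(\tau)$ and $d$ is large, no minimax estimator vanishes whenever the size-$\eta$ test based on $\|Z\|_1/\hat\sigma$ accepts.*

*Proof.* The proof of Part 1 of Theorem 2.1 uses only (2.2) and Lemmas 2.1, 2.2 and A.1. By Lemma 4.1 and $n/(n+2)\to1$, it carries over. For Part 2, take $\theta=(a\sqrt d,0,\dots,0)$. Then $d^{-1/2}(\|Z\|_1/\hat\sigma-d\sqrt{2/\pi})$ converges in law to $N(a,\tilde v^2)$, and a suitable $a$ violates (2.1). ∎

When $n/d\to\infty$, the critical level is the same as for known scale. When $n=d$, as with two replicates per coordinate, it rises to $\eta_*(1)\approx0.0485$. In that case the function $F$ of Remark 2.1 satisfies $F'(-0.4)<0<F'(-0.3)<0.03$ and $F(-0.3)>1.659$, so its minimum exceeds $1.656>z_{0.05}$. Thus for large $d$ every symmetric norm test of level 5% is then compatible with minimaxity, while the $\ell_1$ test of level 1% is not.

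## Appendix A. Some auxiliary inequalities

The facts collected here are classical or follow directly from classical results.

**Lemma A.1.** *Let $A$ be a symmetric ball of positive radius, and let $P_\theta(A)$ be as in Section 2 or Section 4.*

1. *If $\int_u^\infty N_y\le\int_u^\infty N_x$ for all $u\ge0$, then $\|y\|\le\|x\|$.*
2. *$P_\theta(A)$ is a nonincreasing function of each $|\theta_i|$.*
3. *For $t\ge1$, $P_{t\theta}(A)\le\{P_\theta(A)/P_0(A)\}^t$.*

*Proof.* [Part 1] We have $\int_u^\infty N_x=\sum_i(|x_i|-u)_+$, and the sum of the $j$ largest $|x_i|$ is $\min_{u\ge0}\{ju+\int_u^\infty N_x\}$. So each of these sums is at least as large for $x$ as for $y$. By the dominance theorem of Fan (1951), this implies $\|y\|\le\|x\|$ for every symmetric norm.

[Part 2] Given the other coordinates and $\hat\sigma$, the acceptance region for $Z_i$ is empty or an interval centred at zero.

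[Part 3] The densities of $\xi$ and $\hat\sigma$ are log-concave, and the set $\{(\theta,\xi,\hat\sigma):\|\theta+\xi\|\le r\hat\sigma\}$ is convex. For known scale, replace $\hat\sigma$ by $1$. Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $P_\theta(A)\ge P_0(A)^{1-1/t}P_{t\theta}(A)^{1/t}$, which gives the claim. ∎

**Lemma A.2.** *Let $N(u)$ count the values exceeding $u$ among $m$ independent positive variables with a common continuous, positive survival function $q$. For $\lambda>0$,*
$$\Pr\{N(u)>\lambda mq(u)\text{ for some }u\}\le1/\lambda,$$
$$\Pr\{N(u)<mq(u)/2\text{ for some }u\text{ with }mq(u)\ge\lambda\}\le4/\lambda.$$

*Proof.* The process $N(u)/\{mq(u)\}$ is a nonnegative, right-continuous martingale with mean $1$ and variance at most $1/\{mq(u)\}$. Apply Doob's maximal inequalities. See Shorack and Wellner (1986) for sharper forms. ∎

**Lemma A.3.** *The function $u\mapsto\mu_p(\sqrt u)$ has a positive derivative on $[0,\infty)$. It is strictly concave for $p<2$, linear for $p=2$, and strictly convex for $p>2$. Consequently,*
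$$\sum_i\mu_p(\theta_i)\ge\begin{cases}(d-1)\mu_p(0)+\mu_p(\|\theta\|_2),&p\le2,\\ d\mu_p(\|\theta\|_2/\sqrt d),&p\ge2.\end{cases}$$

*Proof.* By the Poisson representation of the noncentral chi-square law, $\mu_p(\sqrt u)$ is the mean of
$$a_j=2^{p/2}\,\Gamma(j+\tfrac12+\tfrac p2)/\Gamma(j+\tfrac12)$$
when $j$ is Poisson with mean $u/2$. Its first and second derivatives are positive multiples of the means of the first and second differences of $a_j$. The first differences $pa_j/(2j+1)$ are positive, and consecutive ones have ratio $(2j+1+p)/(2j+3)$. This proves the first two assertions. The last follows from subadditivity in the concave case and from Jensen's inequality in the convex case. ∎

## References

Alon, N., Boppana, R. and Spencer, J. (1998). An asymptotic isoperimetric inequality. *Geom. Funct. Anal.* **8** 411–436.

Baranchik, A. J. (1964). Multiple regression and estimation of the mean of a multivariate normal distribution. Technical Report 51, Department of Statistics, Stanford University.

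Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30** 207–216.

del Barrio, E., Giné, E. and Matrán, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. *Ann. Probab.* **27** 1009–1071.

Fan, K. (1951). Maximum properties and inequalities for the eigenvalues of completely continuous operators. *Proc. Natl. Acad. Sci. USA* **37** 760–766.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. 4th Berkeley Sympos. Math. Statist. Probab.* **1** 361–379.

Kock, A. B. and Preinerstorfer, D. (2023). Consistency of $p$-norm based tests in high dimensions: characterization, monotonicity, domination. *Bernoulli* **29**. arXiv:2103.11201.

Maruyama, Y. (2014). $\ell_p$-norm based James–Stein estimation with minimaxity and sparsity. arXiv:1402.0302.

Petrov, V. V. (1975). *Sums of Independent Random Variables.* Springer.

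Pinelis, I. (2010a). Schur$^2$-concavity properties of Gaussian measures, with applications to hypotheses testing. arXiv:1006.0502.

Pinelis, I. (2010b). Asymptotic efficiency of $p$-mean tests for means in high dimensions. arXiv:1006.0505.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

Sclove, S. L., Morris, C. and Radhakrishnan, R. (1972). Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. *Ann. Math. Statist.* **43** 1481–1490.

Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics.* Wiley.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

Yüzbaşı, B. (2026). Max-test-calibrated Stein shrinkage with honest submodel selection in ultra-high-dimensional regression. arXiv:2609.23070.

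Zhou, H. H. and Hwang, J. T. G. (2005). Minimax estimation with thresholding and its application to wavelet analysis. *Ann. Statist.* **33** 101–125.
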